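# Limits of Prior Design for Regularized Dirichlet Likelihood: Critical Gain, Exponential Lower Bound, and a Ceiling-Free Digamma Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

In Evidential Deep Learning (EDL), a Kullback–Leibler penalty on all Dirichlet parameters caps the total evidence. Ozerov, Bogomolov and Kushnikov call this the Evidence Ceiling and suggest changing the prior to remove it. We determine how far this remedy goes for their per-sample logarithmic objective on the box $\alpha_k\ge1$. The gain of a prior is the supremum of the ratio of total evidence to the conjugate Bayesian count. **Main contributions:** (1) every proper Dirichlet prior has finite gain; (2) the gain $\gamma_*=15.398\ldots$, given explicitly by $\zeta(2)$ and $\zeta(3)$, is attainable with a unique KKT point for every number of classes $K$, regularization weight $\lambda$ and label; (3) this constant is optimal as $K\to\infty$: for fixed $\gamma>\gamma_*$, large $K$ and $\lambda\le1/K$, every Dirichlet prior with gain above $\gamma$ produces, for suitable labels, $2^{\Omega(K)}$ spurious local minima and a jump of size $\Omega(K)$ in the globally optimal evidence; (4) the digamma objective has no such barrier. With Haldane's improper prior it has a unique KKT point for every non-vertex label, and for $\lambda<2$ its evidence is unbounded.

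**Keywords:** Evidential deep learning; Dirichlet prior; Constrained optimization; Spurious local minima; Polygamma functions

## 1 Introduction

An evidential classifier (Sensoy et al. 2018) outputs a distribution $\mathrm{Dir}(\alpha)$ over the probabilities of $K$ classes. Its confidence is read from the **total evidence** $S=\sum_k\alpha_k$. For a soft label $\eta$, a weight $\lambda>0$ and a prior $\mathrm{Dir}(\beta)$, consider

$$
L(\alpha)=\ln S-\sum_k\eta_k\ln\alpha_k+\lambda\,\mathrm{KL}\big(\mathrm{Dir}(\alpha)\,\|\,\mathrm{Dir}(\beta)\big)\to\min,\qquad \alpha_k\ge1. \tag{1}
$$

Ozerov et al. (2026) study the case $\beta=\mathbf 1$. They show that the active classes are obtained by thresholding $\eta$, give a face-enumeration solver, and bound $S$ at stationary points. They name a change of prior as one route to unbounded evidence. They also ask for penalties that remove the ceiling and keep their reduction to one scalar equation.

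**Research Gap.** If the logarithms in (1) are replaced by digamma functions and the box is dropped, the minimizer is $\beta+\eta/\lambda$ (Shen et al. 2024). Its total is the conjugate Bayesian count. The critiques of Bengs et al. (2022) and Jürgens et al. (2024) concern the statistical meaning of evidential optima. Chen et al. (2024) and Tang et al. (2026) allow other priors but move the lower bound on $\alpha$ with the prior. Doing so in (1) keeps $S$ below the Bayesian count (Remark 1). Hayta et al. (2026) bound the difference between the logarithmic and digamma losses at high evidence. These works do not determine how much evidence a prior can add in (1), or what it costs in the optimization landscape.

**Main Contributions.** The answer is governed by the constant

$$
b_*=\frac{1+2\zeta(3)-2\zeta(2)}{1+2\zeta(3)-\zeta(2)}=0.06494\ldots,\qquad \gamma_*=\frac1{b_*}=15.398\ldots
$$

1. **Ceiling for Every Proper Dirichlet Prior** (Section 3): the evidence is at most $1/\min(1,\min_k\beta_k)$ times the Bayesian count. This factor is sharp for $\beta=b\mathbf 1$ with $b\le1$.
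2. **Attainability of the Critical Gain** (Section 4): for $\beta\in[b_*,1)^K$, problem (1) always has exactly one KKT point.
3. **Exponential Lower Bound** (Section 5): fix $\gamma>\gamma_*$, and let $K$ be large and $\lambda\le1/K$. Every Dirichlet prior with gain above $\gamma$, symmetric or not, has labels with exponentially many local minima and a discontinuous global minimizer.
4. **Separation from the Digamma Objective** (Section 5.3): that objective reaches any gain with a unique KKT point. With an improper prior and $\lambda<2$, it has no ceiling and keeps the scalar reduction for all non-vertex labels.

**Significance for the Machine Learning Community.** The discontinuity belongs to the exact optimum, so a better solver cannot remove it. It comes from the approximation $\psi(x)\approx\ln x$. The two objectives, which Ozerov et al. treat as structurally equivalent under the uniform prior, behave differently once the prior is sparse enough.

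## 2 Mathematical Model and Critical Gain Theorem

### 2.1 Problem Formulation

Let $K\ge2$ and $\eta\in\Delta^{K-1}$. Except in Section 5.3, $\beta\in(0,\infty)^K$. Put

$$
B=\sum_k\beta_k,\qquad \mu_k=\beta_k+\eta_k/\lambda,\qquad M=\sum_k\mu_k=B+1/\lambda .
$$

Thus $M$ is the Bayesian count. A class is **active** if $\alpha_k>1$.

**Definition 1 (Gain).** $\mathcal G(\beta)$ is the supremum of $S/M$ over all $\lambda$, all $\eta$ and all KKT points of (1).

Dividing by $M$ discounts the trivial ways of raising $S$, namely lowering $\lambda$ or adding prior counts.

**Definition 2 (Fragmentation).** For real $n>0$, the pair $(\beta,\lambda)$ is **$n$-fragmented** if the simplex contains a segment of labels with two properties.

- For every label on it, $L$ has a family of at least $2^n$ strict local minima with different active sets, of which at most two are global.
- However a global minimizer is selected for each label on it, the resulting function $S^*(\eta)$ has oscillation at least $n$ at some point.

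**Theorem 1 (Critical Gain).**

*(i) The prior $\beta=b_*\mathbf 1$ has gain $\gamma_*$. For all $K,\lambda,\eta$ it gives exactly one KKT point, which depends continuously on $\eta$.*

*(ii) For every $\gamma>\gamma_*$ there are $c>0$ and $K_0$ with the following property. If $K\ge K_0$, $\mathcal G(\beta)>\gamma$ and $\lambda\le1/K$, then $(\beta,\lambda)$ is $cK$-fragmented.*

The proof is completed in Section 5.2. Since $S\ge K$, letting $\lambda\to\infty$ gives $\mathcal G(\beta)\ge K/B$. Hence (ii) covers every prior whose mean parameter is below $1/\gamma$.

Up to an additive constant, the KL term equals

$$
R_\beta(\alpha)=\ln\Gamma(S)-\sum_k\ln\Gamma(\alpha_k)+\sum_k(\alpha_k-\beta_k)\big(\psi(\alpha_k)-\psi(S)\big).
$$

**Lemma 2 (Coercivity).** *$L$ is coercive on $[1,\infty)^K$. So is $R_\mu$, for any $\mu\ge0$ with at least two positive entries.*

*Proof.* On $[1,\infty)$ we have $\psi(x)=\ln x+O(1)$ and $x\psi(x)-\ln\Gamma(x)-x=\frac12\ln x+O(1)$. Hence both $L/\lambda$ and $R_\mu$ equal

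$$
\tfrac12\sum_k\ln\alpha_k-\tfrac12\ln S+\sum_k\mu_k\ln(S/\alpha_k)+O(1).
$$

Choose $i$ with $\alpha_i\ge S/K$ and $j\ne i$ with $\mu_j>0$. The expression is at least $\min(\frac12,\mu_j)\ln S-O(1)$. □

### 2.2 Exact Gradient and KKT Conditions

Define

$$
\rho(x)=x\psi'(x)-1,\qquad W_{s,b}(x)=sx+(x-b)\rho(x),\qquad s(S)=\frac{M-(S-B)\rho(S)}{S}.
$$

We call $s=s(S)$ the **level** of $\alpha$. For $\beta=\mathbf 1$ it equals $1+\theta/\lambda$, where $\theta$ is the threshold of Ozerov et al. Differentiation gives

$$
\frac{\alpha_k}{\lambda}\,\frac{\partial L}{\partial\alpha_k}=W_{s,\beta_k}(\alpha_k)-\mu_k. \tag{2}
$$

Write $e_k=\alpha_k-\beta_k$ and $z_k=\mu_k-s\alpha_k$. The KKT conditions are

$$
z_k\le e_k\,\rho(\alpha_k),\quad\text{with equality if }\alpha_k>1. \tag{3}
$$

The equation $s=s(S)$ is equivalent to the **balance identity**

$$
\sum_k z_k=(S-B)\rho(S). \tag{4}
$$

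Since $\mu_k\ge\beta_k$, condition (3) implies

$$
e_k\big(1+\rho(\alpha_k)\big)\ge(1-s)\alpha_k. \tag{5}
$$

### 2.3 Analytical Monotonicity Properties

Put

$$
v=-\rho',\qquad w=-(x\rho)'=xv-\rho,\qquad \omega=x\rho-xw-\tfrac12,\qquad q=b_*(1+v)-w.
$$

The constant $b_*$ equals $w(1)/(1+v(1))$, so $q(1)=0$. The next proof uses the standard Laplace-transform method for polygamma inequalities (see, e.g., Alzer 1997).

**Lemma 3 (Polygamma Estimates).** *On $(0,\infty)$, the functions $\rho,v,w,\omega$ and $x\rho-\frac12$ are Laplace transforms of positive functions, hence positive and strictly decreasing. For $x\ge1$:*

*(a) $x\rho\le\frac12+\frac1{6x}$, $\;w\le\frac1{6x^2}$, $\;-w'\le\frac1{3x^3}$, $\;\omega\le\frac1{15x^3}$, $\;v>\frac1{2x^2}+\frac{2w}{x}$;*

*(b) $q'>0$ and $q\ge0.028\,(1-x^{-2})$;*

*(c) $\omega+b_*w+q\ge0.038/x$.*

*Proof.* We have $\psi'=\mathcal L[\varphi]$, where $\mathcal L$ is the Laplace transform and $\varphi(u)=u/(1-e^{-u})$. Here $\varphi(0)=1$ and $\varphi'(0)=\frac12$. Let $\kappa=\varphi''$. Integration by parts gives

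$$
\rho=\mathcal L[\varphi'],\quad v=\mathcal L[u\varphi'],\quad x\rho-\tfrac12=\mathcal L[\kappa],\quad w=\mathcal L[u\kappa],\quad \omega=\mathcal L[-u\kappa'].
$$

With $y=u/2$, we have $\kappa=(y\cosh y-\sinh y)/(2\sinh^3y)$. The ratio of the derivatives of numerator and denominator is $y/(3\sinh2y)$, which strictly decreases from $\frac16$. By the monotone form of l'Hôpital's rule, $\kappa$ is positive and strictly decreases from $\frac16$. This proves the first assertion.

**(a)** The first three bounds follow from $\kappa\le\frac16$. With $a_n=2\pi n$, the expansion $\varphi=1+\frac u2+\sum_{n\ge1}2u^2/(u^2+a_n^2)$ gives

$$
-\kappa'=\sum_n\frac{48a_n^2u(a_n^2-u^2)}{(a_n^2+u^2)^4}\le48u\sum_na_n^{-4}=\frac u{30}.
$$

This yields the bound on $\omega$. Finally, $v=(\omega+\frac12)/x^2+2w/x$.

**(b)** We use $\psi'(1)=\zeta(2)$, $\psi''(1)=-2\zeta(3)$ and $\psi'''(1)=6\zeta(4)$, together with $w'=2v+xv'$ and $\omega'=-2w-xw'$. To five decimals:

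| | $v$ | $w$ | $\omega$ |
|---|---|---|---|
| value at 1 | 0.75918 | 0.11425 | 0.03069 |
| derivative at 1 | −1.68571 | −0.16735 | −0.06114 |

Thus $q'(1)>0.056$. The function $\kappa-b_*\varphi'$ decreases, so

$$
x^3q'(x)=\int_0^\infty e^{-y}y^2\,(\kappa-b_*\varphi')(y/x)\,dy
$$

increases with $x$. Hence $q'>0.056/x^3$, and we integrate from 1.

**(c)** The function $\Omega=\omega+b_*w$ is log-convex, being the Laplace transform of a positive function. The table gives $\Omega(1)>0.038$ and $\Omega'(1)>-0.073$, so $\Omega\ge0.038e^{-2(x-1)}$. Therefore

$$
x(\Omega+q)\ge0.038\,xe^{-2(x-1)}+0.028\,(x-1/x).
$$

For $x\ge2$, the second term is at least $0.042$. On $[1,2]$, use $x-1/x\ge\frac32(x-1)$ and the tangent bound $xe^{-2(x-1)}\ge2-x$, valid by convexity. □

Write $r_b(x)=\rho(x)-(x-b)v(x)=bv(x)-w(x)$, so that $W_{s,b}'=s+r_b$. Lemma 3 has three consequences on $[1,\infty)$:

- **(W1)** If $0\le b<\frac13$, then $(x-b)\rho(x)>\frac{1-b}2>\frac13$.
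- **(W2)** If $b\ge\frac13$, then $r_b>0$.
- **(W3)** If $0\le b\le b_*$, then $0<q'\le W_{s,b}''\le\frac13$.

Since $S\ge2$, we also have $S\rho(S)\le\frac7{12}$.

### 2.4 Second-Order Conditions

At a KKT point, let $T$ be the set of **tight** classes, those with equality in (3). Put $r_k=r_{\beta_k}(\alpha_k)$ and $r=r_B(S)$. The following is the rank-one criterion of Ozerov et al. (2026, Theorem 5), written for a general prior.

**Lemma 4 (Scalar Criterion).** *A KKT point is a strict local minimum if $s+r_k>0$ for all $k\in T$ and*

$$
K-|T|+\sum_{k\in T}\frac{\alpha_k(r_k-r)}{s+r_k}>0. \tag{6}
$$

*Proof.* The partial derivatives outside $T$ are positive, so it suffices that the Hessian block on $T$ be positive definite. Since $s'(S)=-(s+r)/S$, this block for $L/\lambda$ is

$$
\operatorname{diag}\Big(\frac{s+r_k}{\alpha_k}\Big)-\frac{s+r}{S}\,\mathbf 1\mathbf 1^T .
$$

It is positive definite when $S-(s+r)\sum_T\alpha_k/(s+r_k)>0$. This expression equals the left side of (6). □

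We also need a form of the mountain-pass principle (Ambrosetti and Rabinowitz 1973).

**Lemma 5 (Local-to-Global Principle).** *Let $F$ be smooth and coercive on $[1,\infty)^K$. If every KKT point is a strict local minimum, then there is exactly one KKT point.*

*Proof.* A global minimum exists. Suppose $a\ne a'$ are KKT points. Let $\ell_0$ be the infimum of those $\ell$ for which they lie in one component of $\{F\le\ell\}$. The intersection of these nested components is a compact connected set $C\subseteq\{F\le\ell_0\}$ containing $a$ and $a'$. It has no isolated points, so it contains no KKT point of value $\ell_0$.

For small $h>0$, the continuous map $\alpha\mapsto\max(\mathbf 1,\alpha-h\nabla F)$ fixes KKT points and strictly decreases $F$ at all other points of $C$. The image of $C$ is compact and connected, contains $a$ and $a'$, and lies in $\{F<\ell_0\}$. This contradicts the definition of $\ell_0$. □

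## 3 Evidence Ceiling for an Arbitrary Dirichlet Prior

**Theorem 6 (General Ceiling).** *Let $b=\min(1,\min_k\beta_k)$. Every KKT point has $S<M/b$. If $\beta=b\mathbf 1$ and $\eta$ is a vertex, every KKT point has $S\ge(M-\frac43)/b$. Hence $\mathcal G(b\mathbf 1)=1/b$ for $0<b\le1$.*

*Proof.* **Upper bound.** Suppose $bS\ge M$. Then $S>B$ and $s<1$, so all $e_k>0$ by (5). By (4), $\sum_k(z_k-e_k\rho(S))=0$. Active classes contribute positive terms, so some class with $\alpha_k=1$ satisfies $\beta_k-s\le(1-\beta_k)\rho(S)$. Thus $s\ge b-(1-b)\rho(S)$, and

$$
M=sS+(S-B)\rho(S)\ge bS+(bS-B)\rho(S)>bS,
$$

a contradiction.

**Lower bound.** Let $\eta_1=1$. If some $k\ge2$ is active, then $b-s\alpha_k=z_k>0$, so $s<b$. Otherwise put $x=\alpha_1=S-K+1$. By (3), (4) and $w(y)\le1/(6y^2)$,

$$
(K-1)(s-b)\le x\rho(x)-S\rho(S)+b\big(K\rho(S)-\rho(x)\big)\le(K-1)\Big(\frac1{6S}+b\rho(S)\Big).
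$$

In both cases $M\le bS+\frac16+2S\rho(S)\le bS+\frac43$. Letting $\lambda\to0$ gives the gain. □

**Remark 1 (Moving the Box).** On the box $\alpha\ge\beta$, every KKT point has $S<M$. Otherwise $s<1$, and (5) puts every class strictly above its lower bound. All terms $z_k-e_k\rho(S)$ are then positive, contrary to (4). This is why we keep the box $\alpha_k\ge1$.

## 4 Global Optimum Guarantee up to the Critical Gain

**Theorem 7 (Uniqueness).** *If $\beta\in[b_*,1)^K$, then (1) has exactly one KKT point for all $\lambda$ and $\eta$.*

The proof divides the term $K-|T|$ in (6) among the tight classes. This reduces (6) to a one-class inequality. In this section $b=b_*$, and the subscripts $x$ and $S$ denote evaluation.

**Lemma 8 (One-Class Inequality).** *Let $x\ge1$, $d=S-x\ge1$, $0\le e\le x-b$, $0<y\le d$ and $0\le\bar e\le1-b$. Then both*

$$
\begin{aligned}
\Psi_0&=e(\rho_x-\rho_S)+y\big[1+\rho_x-ev_x-\bar e(1+\rho_S)\big],\\
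\Psi_1&=\Psi_0+x\big[\rho_x-ev_x-\rho_S+(e+y\bar e)v_S\big]
\end{aligned}
$$

*are positive.*

*Proof.* Since $1+\rho_S-xv_S\ge1-w_S>0$, both decrease in $\bar e$. So take $\bar e=1-b$. Both are affine in $e$ and in $y$ separately. It therefore suffices to check the extreme values of $e$, with nonnegativity at $y=0$ and positivity at $y=d$.

**Case 1: $e=0$.** Here $\Psi_1\ge\Psi_0\ge by$.

**Case 2: $y=0$.** Clearly $\Psi_0\ge0$. For $\Psi_1$ we may enlarge the range of $e$ and check $e=x$. With $P(x)=x\rho(x)$,

$$
\frac{\Psi_1}{x}=2(\rho_x-\rho_S)-x(v_x-v_S)=\frac{P_x-P_S}{x}+\frac{P_S\,d^2}{xS^2}-w_x+\frac xSw_S .
$$

Use $P_x-P_S\ge dw_S$, $P_S\ge\frac12$ and $w_x-w_S\le\frac16(x^{-2}-S^{-2})$. This gives

$$
\frac{\Psi_1}{x}\ge\frac{d^2}{2xS^2}-(w_x-w_S)\ge\frac{d\,(3xd-2x-d)}{6x^2S^2}\ge0 .
$$

**Case 3: $y=d$ and $e=x-b$.** Substitution gives

$$
\Psi_0=\Big(1-\frac bx\Big)P_x-\Big(1-\frac{b(d+1)}S\Big)P_S+dq_x .
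$$

This is positive because $(d+1)/S\ge1/x$, $P_x>P_S$ and $q_x\ge0$.

Using $xv_x=\rho_x+w_x$ and $\rho_S-xv_S=dv_S-w_S$, we also obtain

$$
\Psi_1=\omega_x+bw_x+dq_x-\Upsilon,\qquad \Upsilon=\omega_S+\big(d+b(d+1)\big)w_S-bd(d+1)v_S .
$$

Insert the lower bound for $v_S$ from Lemma 3(a). The coefficient of $w_S$ stays positive because $d+1\le S$. The upper bounds for $w_S$ and $\omega_S$ then give

$$
\Upsilon\le\frac{1-5bd(d+1)}{15S^3}+\frac{b+(1-2b)d-3bd^2}{6S^2}\le\frac{1-10b}{15S^3}+\frac{(1-4b)d}{6S^2}.
$$

Since $S^2\ge4xd$ and $S^3\ge8x$, we get $\Upsilon\le(1-5b)/(20x)<0.034/x$. By Lemma 3(c), $\Psi_1>0.004/x$. □

*Proof of Theorem 7.* Consider a KKT point. If $T$ is empty, Lemma 4 applies directly. Otherwise put $a_k=e_k(\rho(\alpha_k)-\rho_S)>0$ for $k\in T$. By (4),

$$
\sum_{k\in T}a_k=\sum_{k\notin T}(e_k\rho_S-z_k)\le\sum_{k\notin T}\big(s-1+e_k(1+\rho_S)\big).
$$

In particular $n:=K-|T|\ge1$. Let $\bar e$ be the mean of $e_k$ over $k\notin T$, and put $y_k=na_k/\sum_Ta_j$. Then

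$$
\sum_Ty_k=n,\qquad 0<y_k\le S-\alpha_k,\qquad y_k\big(s-1+\bar e(1+\rho_S)\big)\ge a_k .
$$

Also $r=\rho_S-(S-B)v_S$ and $S-B\ge e_k+y_k\bar e$. Lemma 8 with $(x,e,y)=(\alpha_k,e_k,y_k)$ gives

$$
y_k(s+r_k)\ge\Psi_0>0,\qquad y_k(s+r_k)+\alpha_k(r_k-r)\ge\Psi_1>0 .
$$

Divide the second inequality by $s+r_k$ and sum over $T$ to obtain (6). Lemmas 2, 4 and 5 finish the proof. □

## 5 Exponential Lower Bound beyond the Critical Gain

A gain above $\gamma_*$ requires a level $s<b_*$. At such a level, $W_{s,b}$ initially decreases for $b\le s$, so a class can be stable both at $\alpha_k=1$ and at a larger value. We show that the prior must contain linearly many such classes and that they can be switched independently.

The idea of multiplying local minima by combining bistable components is classical (see Auer et al. 1996), and we tune each component by Maxwell's equal-area rule. The task here is to control the coupling through $S$ for an arbitrary prior.

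### 5.1 Resting Classes and Switches

**Lemma 9 (Classes with Zero Label).** *For $s,b>0$ there is exactly one $\xi=\xi_s(b)\ge1$ such that $W_{s,b}(\xi)\ge b$, with equality if $\xi>1$. Put $\chi_s(b)=b-s\xi_s(b)$.*

*(a) Both $\xi_s$ and $\chi_s$ are continuous and nonincreasing in $s$, and $\xi_s(b)=1$ for $b<\frac13$.*

*(b) If $s\le b_*$, then $\chi_s(b)\ge\min(b-s,\frac14)$.*

*(c) At any KKT point of level at most $s$, for any label, $z_k\ge\chi_s(\beta_k)$ for all $k$.*

*Proof.* For $b<\frac13$, (W1) gives $\xi=1$ and (a). For $b\ge\frac13$, (W2) shows that $(x-b)\rho(x)$ and $W_{s,b}$ strictly increase. So $\xi$ is unique, continuous and nonincreasing in $s$. Moreover,

$$
\chi_s(b)=\min\{b-s,\ (\xi-b)\rho(\xi)\},
$$

which proves (a).

If $\xi>1$, then $\chi_s(b)=(1-s)\xi\rho(\xi)/(1+\rho(\xi))$. For $s\le b_*$ this exceeds $0.9\cdot\frac12\cdot\frac35>\frac14$, which proves (b).

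For (c), an inactive class has $z_k\ge\beta_k-s\ge\chi_s(\beta_k)$. An active class with $\beta_k<\frac13$ has $z_k>\frac13$ by (W1). An active class with $\beta_k\ge\frac13$ has $W_{s,\beta_k}(\alpha_k)\ge\beta_k$, so $\alpha_k\ge\xi$. Then $z_k=e_k\rho(\alpha_k)\ge(\xi-\beta_k)\rho(\xi)\ge\chi_s(\beta_k)$. □

**Lemma 10 (Switches).** *Fix $0<b_0\le b_1<b_*$. There is $\varepsilon$ with $0<\varepsilon\le\min(b_0/2,\,b_*-b_1)$ such that, for all $\sigma\in[b_0,b_1]$ and $b\in[0,\sigma]$, some $\mu^\circ\in(\frac13,\frac34)$ has the following properties.*

*(a) The function $F(x)=\int_1^x(W_{\sigma,b}(y)-\mu^\circ)\,dy/y$ attains its minimum on $[1,\infty)$ both at $1$ and at some $x^\circ\ge1+\varepsilon$.*

*(b) If $|s-\sigma|\le\varepsilon$, then $\min_{x\ge1}W_{s,b}(x)+\varepsilon\le\mu^\circ<W_{s,b}(1)<\frac34$.*

*Proof.* Write $W=W_{\sigma,b}$. Then

$$
W'(1)\le(b_1-b_*)(1+v(1))<b_1-b_*<0 .
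$$

Let $\overline W(x)$ be the mean of $W$ on $[1,x]$ with respect to $dy/y$, with $\overline W(1)=W(1)$. It is jointly continuous in $(x,\sigma,b)$ and at least $b_0(x-1)/\ln x$. Hence $\mu^\circ:=\min\overline W$ exists and is continuous in $(\sigma,b)$. Since $W'(1)<0$, it is attained at some $x^\circ>1$, and

$$
\tfrac13<\min W<\mu^\circ<W(1)\le b_*+\tfrac23<\tfrac34 .
$$

Compactness of the parameter range gives (b) for all small $\varepsilon$.

The function $F=(\overline W-\mu^\circ)\ln x$ is nonnegative and vanishes at $1$ and $x^\circ$. The optimality conditions at $x^\circ$ give $W'(x^\circ)\ge0$. By (W3), $x^\circ\ge1+3(b_*-b_1)$. □

### 5.2 The Construction

Define the **deficit** of the prior at level $\sigma$ by $D(\sigma)=-\sum_k\chi_\sigma(\beta_k)$.

**Proposition 11 (Deficit Forces Fragmentation).** *Take $b_0,b_1,\varepsilon$ as in Lemma 10 and $\sigma\in[b_0,b_1]$. Put $D=D(\sigma)$ and $m=\lfloor\varepsilon^2D\rfloor$. If $m\ge1$ and $2\lambda D\le1$, then $(\beta,\lambda)$ is $\varepsilon m$-fragmented.*

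*Proof.* **Step 1. The labels.** Call a class *light* if $\beta_k\le\sigma$, and *heavy* otherwise. Heavy classes have $\chi_\sigma>0$ and light classes have $\chi_\sigma\ge-\sigma$. So there are at least $D/\sigma\ge15D$ light classes. Also $D\ge900m$, since $\varepsilon<\frac1{30}$.

Among the light classes, choose $m$ *switches* and one *reservoir*, and call these $m+1$ classes *special*. The remaining $\nu\ge14D$ light classes are *fillers*. Note that

$$
\nu\varepsilon^2\ge14m>m+2. \tag{7}
$$

Define the label as follows:

- a heavy class has $\eta_k=0$;
- a switch has $\mu_k=\mu^\circ(\sigma,\beta_k)$;
- a filler has $\mu_k=\beta_k+a/\nu$, with $a$ chosen below;
- the reservoir receives the remaining probability.

Let

$$
Z(s)=\sum_{\text{fillers}}(\mu_k-s)+\sum_{\text{heavy}}\chi_s(\beta_k).
$$

By Lemma 9, $Z(s)+\nu s$ is nonincreasing. For $t\in[-(m+1),1]$, choose $a$ so that $Z(\sigma)=t$. Explicitly,

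$$
a=t+D-\sum_{\text{special}}(\sigma-\beta_k)\in[0,D+1].
$$

Fillers then have $\mu_k<\frac13$. The reservoir has $\eta_k/\lambda\ge2D-(D+1)-m\ge1$. Thus $t$ parametrizes a segment in the simplex.

**Step 2. A KKT point for each subset.** Fix $t$ and a set $U$ of switches. For $|s-\sigma|\le\varepsilon$, so that $\varepsilon\le s\le b_*$, define $\alpha(s)$ as follows:

- fillers and switches outside $U$ equal $1$;
- heavy classes equal $\xi_s(\beta_k)$;
- the reservoir and the switches in $U$ equal the largest root $x$ of $W_{s,\beta_k}(x)=\mu_k$.

These roots exist by Lemma 10(b), and they satisfy $1<x\le\mu_k/s$. By the convexity in (W3), the slope at the root is at least $\varepsilon/x$ for a switch. For the reservoir it is at least $(\mu_k-\frac34)/x\ge s/4$. In both cases

$$
s+r_k\ge\varepsilon^2. \tag{8}
$$

Hence $\alpha(s)$ is continuous, and it satisfies (3) with the parameter $s$.

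By (5), $S>B$, so $0<(S-B)\rho(S)<1$. Each special class has $0<z_k<1$. The difference between the two sides of (4) is

$$
\Delta(s)=Z(s)+\sum_{\text{special}}z_k-(S-B)\rho(S). \tag{9}
$$

By (7),

$$
\Delta(\sigma-\varepsilon)>\nu\varepsilon-m-2>0,\qquad \Delta(\sigma+\varepsilon)<m+2-\nu\varepsilon<0 .
$$

At a zero of $\Delta$ we have $s=s(S)$. So $\alpha(s)$ is a KKT point whose active switches are exactly $U$.

**Step 3. These points are strict local minima.** Fillers and switches outside $U$ are not tight. A tight heavy class has $\beta_k\ge\frac13$ by (W1), and hence $r_k>0$. So (8) holds throughout $T$. Special classes have $\alpha_kr_k\ge-\alpha_kw(\alpha_k)\ge-\frac16$, and $r\le\rho(S)$ because $S>B$. The left side of (6) is therefore at least

$$
\nu-\varepsilon^{-2}\Big(\frac{m+1}6+\frac7{12}\Big)>0 .
$$

This gives $2^m$ strict local minima with different active sets.

**Step 4. The endpoints of the segment.** Since $M\ge2D>1$, for every $S\ge K$ we have $s(S)>0$ and

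$$
-S^2s'(S)=S(s+r)\ge M-\tfrac7{12}-Sw(S)>0. \tag{10}
$$

Now consider an arbitrary KKT point. Its fillers are inactive by (W1), and its heavy classes equal $\xi_s(\beta_k)$. So the right side of (9) vanishes there. Special classes have $z_k<1$, and they have $z_k>0$ if $s\le\sigma$.

At $t=1$, a level $s\le\sigma$ would give $Z(s)\ge1$ and make (9) positive. Thus every KKT point has $s>\sigma$.

At $t=-(m+1)$, a level $s\ge\sigma$ would give $(S-B)\rho(S)<-(s-\sigma)$. But the definition of $s(S)$ yields

$$
(S-B)\rho(S)=\frac{\rho(S)}{1+\rho(S)}\Big(\frac1\lambda+(1-s)S\Big)>-\max(s-1,0).
$$

Thus every KKT point has $s<\sigma$.

**Step 5. The jump.** Put $F_{k,s}(x)=\int_1^x(W_{s,\beta_k}(y)-\mu_k)\,dy/y$. By (2),

$$
L/\lambda=\sum_kF_{k,0}(\alpha_k)+G(S),\qquad G'(S)=s(S).
$$

By (10), $G$ is strictly concave, so it lies strictly below each tangent away from the point of contact. Consequently, at a global minimizer of level $s$, each $\alpha_k$ is the *unique* minimizer of

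$$
F_{k,s}(x)=F_{k,\sigma}(x)+(s-\sigma)(x-1).
$$

Lemma 10(a) therefore excludes $s=\sigma$. If $s>\sigma$, then $\alpha_k$ is at most every minimizer of $F_{k,\sigma}$. If $s<\sigma$, it is at least every such minimizer. So the switches are either all equal to $1$ or all at least $1+\varepsilon$, and at most two of the points in Step 3 are global. Moreover, two global minimizers for one label, with levels on opposite sides of $\sigma$, are ordered coordinatewise. Their totals differ by at least $\varepsilon m$.

Select a global minimizer for each $t$. By Step 4, the sign of $s-\sigma$ splits the parameter interval into two nonempty sets. Their closures meet at some $t_0$. The minimizers are bounded by Theorem 6, so we can take subsequential limits as $t\to t_0$ within each set. The limits are global minimizers at $t_0$ with levels on opposite sides of $\sigma$. Hence the oscillation of $S^*$ at $t_0$ is at least $\varepsilon m$. □

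*Proof of Theorem 1.* Part (i) follows from Theorems 6 and 7. Continuity follows because the minimizer is unique and bounded uniformly in $\eta$.

For (ii), put $b_0=1/\gamma$, $b_1=(b_0+b_*)/2$ and $g=b_1-b_0$. For some weight and label there is a KKT point with $S>\gamma M$. Its level is below $b_0$. Lemma 9(c) and (4) give

$$
\sum_k\chi_{b_0}(\beta_k)<1,
$$

which is a property of the prior alone.

Let $K'$ be the number of classes with $\beta_k\le b_1$. By Lemma 9(b), $g(K-K')-b_0K'<1$, so $K'\ge gK-1$. By Lemma 9(a),

$$
D(b_1)\ge D(b_0)+gK'>g^2K-2 .
$$

Also $D(b_1)\le b_1K\le1/(2\lambda)$ whenever $\lambda\le1/K$. For large $K$, Proposition 11 with $\sigma=b_1$ gives the claim with $c=\varepsilon^3g^2/2$. □

For symmetric priors we can determine the order of the exponent in both $K$ and $\lambda$.

**Theorem 12 (Symmetric Priors).** *Fix $0<b<b_*$ and put $n=\min(K,1/\lambda)$. There is $c=c(b)>0$ such that $(b\mathbf 1,\lambda)$ is $cn$-fragmented for all sufficiently large $n$. For every label, the KKT points have at most $2^{3n}$ different active sets.*

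*Proof.* Take $b_0=b$ and $b_1=(b+b_*)/2$. Here $D(\sigma)=K(\sigma-b)$. Apply Proposition 11 with $\sigma=b+\min\{b_1-b,\,1/(2\lambda K)\}$.

For the upper bound, consider a KKT point with an active class, and let $x=\alpha_i\ge S/K$ be its largest coordinate. Then

$$
z_i=(1-b/x)\,x\rho(x)>(1-Kb/S)\,S\rho(S).
$$

By (4), some $z_j$ is negative. That class is inactive, so $s>\mu_j\ge b$. By (W1), every active class has $\eta_k/\lambda=s\alpha_k-b+e_k\rho(\alpha_k)>\frac13$. At most $\min(K,3/\lambda)\le3n$ classes satisfy this inequality. □

### 5.3 Extension to the Original Digamma EDL Objective

The digamma objective is

$$
L_{\rm orig}(\alpha)=\sum_k\eta_k\big(\psi(S)-\psi(\alpha_k)\big)+\lambda R_\beta(\alpha)=\lambda R_\mu(\alpha).
$$

We now allow $\beta\ge0$. The case $\beta=0$ is relative entropy with respect to Haldane's improper prior. When $\mu\ge\mathbf 1$, the minimizer is $\mu$ (Shen et al. 2024). Our interest is in the case where the box constraint binds.

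We use the known fact that $f=1/\psi'$ is strictly convex on $(0,\infty)$ with $f(0+)=0$, and hence strictly superadditive (Trimble et al. 1989; Alzer and Wells 1998; see Le Brigant et al. 2021, Section 3.1). The convex function $f(x)-x=-x\rho/(1+\rho)$ tends to $-\frac12$, so it is nonincreasing. Thus $f'\le1$ and $x-\frac12\le f(x)\le x$.

**Theorem 13 (No Barrier for the Digamma Objective).** *Let $\beta\ge0$, and suppose at least two $\mu_k$ are positive. Then $L_{\rm orig}$ has exactly one KKT point on $[1,\infty)^K$, and*

$$
S^*\ge\frac{(K-1)(M-\frac12)}{M-\max_k\mu_k}. \tag{11}
$$

*If $M>\frac12$, the active set is obtained by thresholding $\mu$, and each $\alpha_k^*$ is determined by $\mu_k$ and the scalar $\tau=(S^*-M)\psi'(S^*)$.*

*Proof.* At a KKT point put $\tau=(S-M)\psi'(S)$ and $j(x)=x-\tau f(x)$. Then $j(S)=M$. The KKT conditions read $j(\alpha_k)\ge\mu_k$, with equality for active classes. Summing them gives $\tau\,(f(S)-\sum_kf(\alpha_k))\ge0$. So $\tau\ge0$ and $j$ is concave.

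Let $T$ be the set where equality holds. For $k\in T$ we have $j(\alpha_k)=\mu_k<M=j(S)$. Hence $j'(\alpha_k)>0$ and $j'(\alpha_k)\ge j'(S)$. The Hessian block of $R_\mu$ on $T$ is

$$
\operatorname{diag}\Big(\frac{j'(\alpha_k)}{f(\alpha_k)}\Big)-\frac{j'(S)}{f(S)}\,\mathbf 1\mathbf 1^T .
$$

It is positive definite because

$$
\frac{j'(S)}{f(S)}\sum_T\frac{f(\alpha_k)}{j'(\alpha_k)}\le\sum_T\frac{f(\alpha_k)}{f(S)}<1 .
$$

Lemmas 2 and 5 give uniqueness.

The bound (11) is trivial if $M\le\frac12$. Otherwise

$$
j'\ge1-\tau=\frac{f(S)-S+M}{f(S)}\ge\frac{M-\frac12}{S}>0 .
$$

So class $k$ is active exactly when $\mu_k>j(1)$, and then $\alpha_k=j^{-1}(\mu_k)$. Finally, for every $k$,

$$
M-\mu_k\ge j(S)-j(\alpha_k)\ge(K-1)(M-\tfrac12)/S. \qquad\square
$$

For $\beta=b\mathbf 1$ with $b>0$ and a vertex label, (11) gives $S^*\ge(M-\frac12)/b$. Thus arbitrarily large gains are attainable. For $\beta=0$, $\lambda<2$ and a non-vertex label, it gives

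$$
S^*\ge\frac{(K-1)(1-\lambda/2)}{1-\max_k\eta_k},
$$

which is unbounded as the label becomes confident. So, when paired with the digamma loss, $R_0$ is a penalty of the kind requested by Ozerov et al. The masked penalty of Sensoy et al. (2018) also permits unbounded evidence, but does so by exempting the target class. The penalty $R_0$ does not depend on the label.

## 6 An Explicit Example

The constants in Section 5 are not optimized, but many local minima already occur at ordinary parameter values.

Take $K=1000$, $\lambda=0.1$ and $\beta_k=1/K$, so that $M=11$. Let $\eta$ be any label supported on 16 classes, with those entries in $[0.062,0.063]$. These classes have $\mu_k\in[0.621,0.631]$.

For a subset $U$ of the 16 classes, minimize $L$ over $\alpha_k\in[9,20]$ for $k\in U$, with all other coordinates equal to $1$. On this set $1000\le S\le1304$, so $0.0076<s<0.011$. Lemma 3 and $\rho(1)=\zeta(2)-1$ give

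$$
W_{s,\beta_k}(1)>0.643,\qquad W_{s,\beta_k}(9)<0.618,\qquad W_{s,\beta_k}(20)>0.651 .
$$

By (2), the minimizer has $9<\alpha_k<20$ on $U$ and positive partial derivatives off $U$. It is therefore a local minimum of (1) with active set $U$.

This gives $65{,}536$ local minima. If the 16 probabilities are distinct, only 17 of their active sets arise by thresholding $\eta$. The structural theorem of Ozerov et al., which is stated for the uniform prior, therefore does not extend to all Dirichlet priors.

## 7 Discussion and Conclusion

**Summary of Contributions.** No proper Dirichlet prior removes the Evidence Ceiling in (1). As $K\to\infty$, the supremum of the gains compatible with having no spurious local minima, for all weights and labels, tends to $\gamma_*=15.398\ldots$ The same limit holds if one asks only that the optimal evidence be continuous in the label.

**Broader Implications for Evidential Deep Learning.** On the box $\alpha_k\ge1$, sparse priors raise the evidence under both the logarithmic and the digamma loss. Only the digamma loss keeps a single KKT point for all such priors. The choice of loss and the choice of prior should therefore be made together.

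**Limitations.** All results concern one sample with a fixed label. The lower bound uses specially chosen labels and does not estimate how often they occur in data. It describes the landscape and does not imply that global minimization is computationally hard. For a fixed small $K$, the best gain may exceed $\gamma_*$.

**Future Work.** It remains to determine the critical gain for each $K$, and to find out whether a similar barrier holds for divergences other than KL.
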